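# Sharp convergence rates for the $L_q$-norm zonoid depths

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $L_q$-norm zonoid depths of Liu, Li and Liu stay positive outside the convex hull of the data, and their sample versions are known to converge in probability at each point. That result gives no rate and keeps the dimension fixed. In this note we determine, up to constants, the worst-case error at a given point under a moment-equivalence condition. We cover every $q\in(1,\infty]$, every sample size $n$ and dimension $d\le n$, and every moment order for which a rate exists. For the $L_\infty$ depth away from the mean, the rate is $\sqrt{d/(n\log(e\min\{d,n/d\}))}$. No estimator does better when $d$ is at most an explicit power of $n$. For $1<q<\infty$ we also find the exact growth of $d$ that permits a central limit theorem.

***Key words:*** $L_q$-norm zonoid depth; Mahalanobis depth; Convergence rate; Growing dimension; Minimax optimality

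**Mathematics Subject Classification Codes:** 62H12; 62G20; 62C20

## 1 Introduction

A depth function ranks the points of $\mathbb R^d$ from the center of a distribution outwards. The idea goes back to Tukey (1975), and Zuo and Serfling (2000) gave it an axiomatic form. Two familiar depths are centered at the mean. The Mahalanobis depth always has elliptical contours. The zonoid depth of Koshevoy and Mosler (1997) follows the shape of the data, but it is zero outside their convex hull.

Liu, Li and Liu (2017) removed this 'outside problem' by allowing signed weights. For $X\sim P$ and $1\le q\le\infty$, their depth is

$$
\mathbf{LD}_q(x,P)=\frac1{1+S_q(x,P)},\qquad S_q(x,P)=\inf\big\{\|w-1\|_{L_q(P)}:\ Ew(X)=1,\ Ew(X)X=x\big\},\tag{1}
$$

with $\inf\emptyset=\infty$. The choice $q=2$ gives the Mahalanobis depth, and $q=\infty$ is the closest to the zonoid depth. Let $P_n$ be the empirical measure of i.i.d. copies $X_1,\dots,X_n$ of $X$. Their Theorem 2 states that $\mathbf{LD}_q(x,P_n)\to\mathbf{LD}_q(x,P)$ in probability, for fixed $x$ and fixed $P$ with positive definite covariance. It does not say how large $n$ must be.

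We know of no later rate for the family (1). Among related depths, Cascos and López-Díaz (2016) proved uniform consistency of the zonoid depth, and Gnettner, Yeon and Kokoszka (2026) obtained a dimension-free rate for the spatial depth. Reweighting statistics in growing dimension also appear in empirical likelihood, where they are evaluated at the true mean (Chen, Peng and Qin, 2009).

The closest quantitative results apply to (1) through duality, with $1/p+1/q=1$. One group approximates the $p$-th moments of all one-dimensional marginals at once, from one side or from both (Vershynin, 2011; Yaskov, 2014; Tikhomirov, 2018; Mendelson, 2021; Dai, Kosov and Murasko, 2026). These bounds are at best of order $\sqrt{d/n}$. Another group concerns $L_p$ regression, where El Hanchi and Erdogdu (2023) obtained excess risks of order $1/n$ for $1<p<\infty$. They require weighted fourth moments and a well-behaved Hessian, on which their constants depend. Neither is assumed here.

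In the sequel we find the exact order of the worst-case error. Away from the mean, and with enough moments, it is

$$
n^{-1/2}+(d/n)^{\min\{q,2\}/2}\quad(1<q<\infty),\qquad\qquad \sqrt{\frac{d}{n\log(e\min\{d,n/d\})}}\quad(q=\infty).
$$

Both are $o(\sqrt{d/n})$ when $d\to\infty$ and $d/n\to0$. With fewer moments the exponents change, and we determine them as well.

Section 2 explains the method and states the results. Section 3 works through special cases, and Section 4 concludes. Proofs are in the Appendix.

## 2 Methodology and main results

We begin with a dual form of the depth. We then state the rates, describe the identity behind them, and turn to optimality and asymptotic normality.

Let $\mathcal F$ be the space of affine functions on $\mathbb R^d$. Write $Pf=\int f\,dP$, $\|f\|_t$ for the $L_t(P)$ norm, and $|\cdot|$ for the Euclidean norm. Put $\nu_n=P_n-P$, $S=S_q(x,P)$ and $S_n=S_q(x,P_n)$.

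**Proposition 1.** *Let $1\le q\le\infty$ and $E|X|<\infty$. Then*

$$
S_q(x,P)=\sup\{f(x)-Pf:\ f\in\mathcal F,\ \|f\|_p\le1\}.\tag{2}
$$

*Moreover, with probability one, $\mathbf{LD}_q(x,P_n)\to\mathbf{LD}_q(x,P)$ for all $x$.*

Formula (2) is an instance of standard convex duality. It shows that $\mathbf{LD}_q$ is a projection-type depth as in Zuo (2003). The second assertion strengthens the theorem of Liu, Li and Liu to almost sure convergence and needs no covariance.

For rates we use the usual moment-equivalence class. Let $\mathcal P=\mathcal P(d,r,L)$ consist of the distributions with a mean $\mu$ and a positive definite covariance $\Sigma$ such that

$$
\|u^\top(X-\mu)\|_r\le L\,\|u^\top(X-\mu)\|_2\qquad\text{for all }u\in\mathbb R^d .
$$

Fix $x\in\mathbb R^d$, and let $\mathcal P_\rho$ be the subclass with $|\Sigma^{-1/2}(x-\mu)|\ge\rho$. Set

$$
\delta=\frac dn,\qquad s=\max\{p,2\},\qquad a=\min\Big\{\frac12,1-\frac pr\Big\},\qquad \gamma=\frac{as}{s-2a},\qquad \ell=\log\big(e\min\{d,n/d\}\big),
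$$

and

$$
R=\begin{cases}n^{-a}+\delta^{\gamma},&1<q<\infty,\\[2pt] \sqrt{\delta/\ell},&q=\infty.\end{cases}
$$

The positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $q,r,L,\rho$. We write $L_0$ for a sufficiently large number depending only on $r$.

**Theorem 1.** *Let $1<q\le\infty$, $r>s$, $\rho>0$ and $1\le d\le n$.*

*(i) For every $P\in\mathcal P_\rho$,*

$$
E\min\Big\{1,\Big|\frac{\mathbf{LD}_q(x,P_n)}{\mathbf{LD}_q(x,P)}-1\Big|\Big\}\le CR .
$$

*For every $P\in\mathcal P$, the same expectation is at most $C(R+\sqrt\delta)$.*

*(ii) If $L\ge L_0$, then*

$$
\sup_{P\in\mathcal P_\rho}E\big|\mathbf{LD}_q(x,P_n)-\mathbf{LD}_q(x,P)\big|\asymp R,\qquad
\sup_{P\in\mathcal P}E\big|\mathbf{LD}_q(x,P_n)-\mathbf{LD}_q(x,P)\big|\asymp R+\sqrt\delta .
$$

Thus the sample depth is consistent over these classes exactly when $d/n\to0$. Part (i) bounds the relative error, so it remains informative far outside the data cloud. In the excluded cases, $q=1$ or $r\le s$, no rate holds over $\mathcal P$; see Section 3.

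The proof starts from an exact identity. Let $P\in\mathcal P$ and $x\ne\mu$, and let $f_*$ attain (2), so that $\|f_*\|_p=1$. By the Hahn–Banach theorem there is $\psi$ with $\|\psi\|_q=1$ and

$$
f(x)-Pf=S\,P(\psi f)\qquad(f\in\mathcal F).
$$

Equality in Hölder's inequality gives $\psi=\operatorname{sgn}(f_*)|f_*|^{p-1}$ if $p>1$, and $\psi f_*=|f_*|$ if $p=1$. For $h\in\mathcal F$ define

$$
g=\psi+\frac1S,\qquad B(h)=\frac{|f_*+h|^p-|f_*|^p}{p}-\psi h\ \ge0,
$$

$$
\Lambda=-\nu_n\Big(\frac{f_*}S+\frac{|f_*|^p}p\Big),\qquad F(h)=-\nu_n(gh)-P_nB(h).
$$

Substituting $f=f_*+h$ gives

$$
\frac{f(x)-P_nf}{S}-\frac{P_n|f|^p}{p}=\frac1q+\Lambda+F(h).\tag{3}
$$

When $q<\infty$, the supremum of the left side over $f$ is $(S_n/S)^q/q$, by (2) applied to $P_n$. Hence

$$
(S_n/S)^q=1+q(\Lambda+W),\qquad W=\sup_{h\in\mathcal F}F(h)\in[0,\infty].\tag{4}
$$

The average $\Lambda$ accounts for the term $n^{-a}$, and $W$ accounts for $\delta^\gamma$. We bound $W$ by combining a truncation of $f_*$ with the small-ball method of Koltchinskii and Mendelson (2015) and Mendelson (2015).

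When $q=\infty$, the term $B(h)$ can vanish in many directions, so it supplies no curvature. We show instead that the nearly flat directions form a set of small Gaussian width (Lemma 1). This produces the factor $\ell^{-1/2}$.

The next result shows that, in moderate dimension, no other estimator improves on these rates.

**Theorem 2.** *In the setting of Theorem 1(ii), suppose that $q<\infty$ and $d\le n^{2a/s}$, or that $q=\infty$ and $d\le n^{1/r}$. Then*

$$
\inf_{\hat D}\ \sup_{P\in\mathcal P_\rho}E\big|\hat D-\mathbf{LD}_q(x,P)\big|\asymp R,
$$

*where the infimum is over all estimators based on $X_1,\dots,X_n$. In particular, the minimax rate for the $L_\infty$ depth is $\sqrt{d/(n\log(ed))}$ when $n\ge d^r$.*

Identity (4) also yields the limiting distribution.

**Theorem 3.** *Let $1<q<\infty$ and $r>2p$. Let $d\le n$, $x$ and $P\in\mathcal P_\rho$ depend on $n$, with $r,L,\rho$ fixed. Put $v^2=\operatorname{Var}_P(f_*+S|f_*|^p/p)$ and assume $\liminf v/S>0$. If $d=o(n^{1/s})$, then*

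$$
\frac{\sqrt n\,(1+S)^2}{v}\,\big(\mathbf{LD}_q(x,P_n)-\mathbf{LD}_q(x,P)\big)\ \xrightarrow{d}\ N(0,1).
$$

*If $L\ge L_0$ and $d/n^{1/s}\not\to0$, the conclusion fails for some sequence satisfying the other assumptions.*

## 3 Illustrations

We first write out the exponents, and then use two examples to mark the limits of Theorem 1.

⋄ *The rates.* The order of $R$ is as follows.

| | $s<r<2p$ | $r\ge2p$ and $r>s$ |
|---|---|---|
| $1<q<2$ | $n^{-(1-p/r)}+\delta^{p(r-p)/(pr-2r+2p)}$ | $n^{-1/2}+\delta^{q/2}$ |
| $2\le q<\infty$ | $n^{-(1-p/r)}+\delta^{r/p-1}$ | $n^{-1/2}+\delta$ |
| $q=\infty$ | does not occur | $\sqrt{\delta/\ell}$ |

For the Mahalanobis depth with $2<r\le4$, the eigenvalue bound of Yaskov (2014, Corollary 3.1) leads to an error of order $\delta^{1-2/r}$. The true order away from the mean is $n^{-(1-2/r)}+\delta^{r/2-1}$. With three moments, for example, $\delta^{1/3}$ improves to $n^{-1/3}+\delta^{1/2}$.

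⋄ *The excluded parameters.* Take $d=1$, $x=1$ and $L\ge2$. Let $X$ be symmetric, with $|X|=M$ with probability $\pi$ and $|X|=1$ otherwise. By (2), $S=1/\|X\|_p$. If $q=1$, take $M=2$ and $\pi\downarrow0$. If $q>1$ and $r\le s$, take $\pi=M^{-p}\downarrow0$. These laws lie in $\mathcal P$ and converge in total variation to the law with $\pi=0$. Their depths do not converge to its depth. Hence the worst-case error of any estimator is bounded below, whatever $n$ is.

⋄ *Pointwise and uniform errors.* Let $1<q<2$, let $P$ be uniform on $\{\pm1\}^d$, and suppose $d=o(n)$ and $n=o(d^{p/2})$. By Theorem 1, the error at any deterministic point tends to zero. Now take $y=\bar X+t(X_1-\bar X)$ with $t=(n^{1/p}\sqrt d)^{-1/2}$. By (2) and Khintchine's inequality,

$$
S_q(y,P_n)\le2tn^{1/p}\to0,\qquad S_q(y,P)\ge c(t\sqrt d-|\bar X|)\xrightarrow{p}\infty .
$$

So the supremum of the error over $\mathbb R^d$ tends to one in probability. This is the familiar $d^{p/2}$ obstruction for empirical moments (Vershynin, 2011). It shows that Theorem 1 cannot be deduced from a bound on the uniform error.

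## 4 Concluding remarks

We have replaced the consistency theorem for the $L_q$-norm zonoid depths by matching upper and lower bounds. The bounds bear on the choice of $q$. With enough moments, the values $2\le q<\infty$ are the least sensitive to dimension, whereas $q=1$ admits no guarantee from moments alone. Outside the ranges of Theorem 2, our matching lower bounds concern only the sample depth. The minimax rate there is not determined here.

## Appendix: Detailed proofs of the main results

We prove Proposition 1, then three lemmas, and then the theorems. We use the classical inequalities of Bernstein, Hoeffding, Khintchine and Paley–Zygmund, together with symmetrization and contraction (Ledoux and Talagrand, 1991). We also use the following two facts.

- For $1\le t\le2$, $E|\nu_nf|\le4n^{1/t-1}\|f\|_t$ (von Bahr and Esseen, 1965).
- Over a class of sets of VC dimension $V$, $\sup|\nu_n|\le C\sqrt{V/n}+t$ with probability at least $1-e^{-2nt^2}$ (Boucheron, Lugosi and Massart, 2013).

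Throughout, $Z=(1,X^\top)^\top$.

**Proof of Proposition 1.** The set $\mathcal K=\{P(wZ):\|w\|_q\le1,\ P|wZ|<\infty\}$ is convex and symmetric, and $S$ is its gauge at $(1,x^\top)^\top-PZ$. Its support function is $N(\theta)=\|\theta^\top Z\|_p\in[0,\infty]$, because bounded $w$ suffice in the dual formula for this norm. The origin is in the relative interior of $\mathcal K$, so $\mathcal K$ and its closure have the same gauge. The bipolar theorem gives (2).

Both depths vanish outside the affine hull of the support of $P$. Working in that hull, we may assume $N(\theta)>0$ for $\theta\ne0$. Let $N_n$ be the empirical version of $N$. Almost surely, $P_n\to P$ weakly, $\bar X\to\mu$, and $N_n\to N$ on a countable dense subset of $\{N<1\}$. The last two properties give $\liminf S_n\ge S$ for all $x$.

If $\theta_n\to\theta$ along a subsequence, weak convergence gives $N(\theta)\le\liminf N_n(\theta_n)$, also when $p=\infty$. Hence the sets $\{N_n\le1\}$ are eventually uniformly bounded, since otherwise some unit vector would have $N=0$. Their limit points lie in $\{N\le1\}$. Therefore $\limsup S_n\le S$ for all $x$. ∎

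By (2), the depth is affine invariant. In upper bounds we therefore take $\mu=0$ and $\Sigma=I$, and in lower bounds we may choose $x$. With this normalization, $\|\theta^\top Z\|_2=|\theta|$ and $\|\theta^\top Z\|_r\le(1+L)|\theta|$. Hölder's inequality then gives

$$
\|\theta^\top Z\|_t\asymp|\theta|\quad(1\le t\le r),\qquad S\asymp|x|.\tag{5}
$$

In particular $1/S\le C$ on $\mathcal P_\rho$. The von Bahr–Esseen inequality with $t=\min\{2,r/p\}$ gives

$$
E|\Lambda|\le Cn^{-a}\qquad(P\in\mathcal P_\rho).\tag{6}
$$

Finally, if $Y\in\mathbb R^m$ satisfies $\|\theta^\top Y\|_r\le C|\theta|$ for all $\theta$, then $E|Y|^r\le Cm^{r/2}$. By the inequalities of Hölder and Markov,

$$
E\big[(\theta^\top Y)^2\,1\{|Y|>H\sqrt m\}\big]\le CH^{2-r}|\theta|^2.\tag{7}
$$

The first lemma is suggested by the fact that typical projections are close to Gaussian mixtures (cf. Diaconis and Freedman, 1984). Its proof uses a random exponential tilt of the kind familiar from Eldan (2013).

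**Lemma 1.** *Let $Y\in\mathbb R^m$ satisfy $EYY^\top=I$ and $\|\theta^\top Y\|_r\le C|\theta|$ for all $\theta$, where $r>2$. For $0<\eta\le1$, put $\Theta=\{\theta:|\theta|\le1,\ E(\theta^\top Y)_+\le\eta\}$. If $G\sim N(0,I_m)$, then*

$$
E\sup_{\theta\in\Theta}\theta^\top G\le C\sqrt{\frac{m}{\log(e\min\{m,1/\eta\})}}.
$$

*Proof.* We may assume that $r\le3$ and that $G$ is independent of $Y$. By (7), there is a constant $H$ such that $Y'=Y1\{|Y|\le H\sqrt m\}$ satisfies $A:=EY'Y'^\top\succeq I/2$. Set

$$
\kappa=\frac{r-2}{2r-2},\qquad\tau=\kappa\log(e\min\{m,1/\eta\}),\qquad\lambda^2=\frac{\tau}{H^2m},
$$

and define

$$
w(y)=e^{\lambda G^\top y-\lambda^2|y|^2/2},\qquad\zeta=E_Y\big[(w(Y')-1-\lambda G^\top Y')\,Y'\big].
$$

For $\theta\in\Theta$, interpolation between $L_1$ and $L_r$ gives $\|(\theta^\top Y')_+\|_2\le C\eta^\kappa$. Since $w>0$,

$$
\lambda\theta^\top AG=E_Y[w(Y')\theta^\top Y']-E\theta^\top Y'-\theta^\top\zeta\le C\eta^\kappa\big(E_Yw(Y')^2\big)^{1/2}+1+|\zeta|.
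$$

The right side does not depend on $\theta$. Its first term has expectation at most $C\eta^\kappa e^{\tau/2}\le C$.

To bound $\zeta$, let $t$ be the inner product of two independent copies of $Y'$. Then $|t|\le H^2m$ and $E|t|^r\le Cm^{r/2}$, so $E|t|^3\le Cm^{3-r/2}$. Integrating over $G$ first,

$$
E|\zeta|^2=E\big[(e^{\lambda^2t}-1-\lambda^2t)\,t\big]\le e^\tau\lambda^4E|t|^3\le C\tau^2e^\tau m^{1-r/2}\le C.
$$

The last step uses $e^\tau\le(em)^\kappa$ and $\kappa<r/2-1$. Hence $E\sup_\Theta\theta^\top AG\le C/\lambda$.

Since $A^2\succeq I/4$, the vector $AG$ has the law of $G/2$ plus an independent centered Gaussian vector. Jensen's inequality gives $E\sup_\Theta\theta^\top G\le2E\sup_\Theta\theta^\top AG$, which completes the proof. ∎

The second lemma is the classical Gilbert–Varshamov construction, read as a small sample space (cf. Alon, Babai and Itai, 1986).

**Lemma 2.** *For $1\le k\le m$, the multiplicative group $\{\pm1\}^m$ has a subgroup $\mathcal C\ni-\mathbf 1$ with $|\mathcal C|\le4(em/k)^k$ whose uniform law has $k$-wise independent coordinates.*

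*Proof.* Let $2^t$ be the least power of two exceeding $\sum_{i\le k}\binom mi$. This sum is at most $(em/k)^k$. Choose $a_1,\dots,a_m\in\mathbb F_2^t$ in turn, each different from all sums of fewer than $k$ of its predecessors. Any $k$ of them are then linearly independent. Take $\mathcal C=\{\pm((-1)^{a_i\cdot z})_{i\le m}:z\in\mathbb F_2^t\}$. ∎

Put $k_0=2\lceil r\rceil$, and let $Q$ be the uniform law from Lemma 2 with $k=\min\{k_0,m\}$. It is symmetric and has at most $Cm^{k_0}$ atoms. Its moments up to order $k_0$ are those of the uniform law on $\{\pm1\}^m$, so Khintchine's inequality holds for $Q$ up to that order.

We shall also use the following observation. Suppose that $X=(\xi,X')$ is centered and has the same law as $(-\xi,X')$. Then $\|u_0+u_1\xi+u^\top X'\|_p\ge|u_1|\|\xi\|_p$. For $x=2\rho e_1$, formula (2) therefore gives

$$
f_*=\xi/\|\xi\|_p,\qquad S=2\rho/\|\xi\|_p.\tag{8}
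$$

If $p=1$ and $|\xi|=1$, we can take $\psi=\xi$.

**Lemma 3.** *In the setting of Theorem 1(ii), every estimator $\hat D$ satisfies $\sup_{\mathcal P_\rho}E|\hat D-\mathbf{LD}_q(x,P)|\ge cn^{-a}$.*

*Proof.* Let $X'$ be uniform on $\{\pm1\}^{d-1}$. Let $\xi$ be symmetric and independent of $X'$, with $|\xi|=M$ with probability $\pi$ and $|\xi|=1$ otherwise. If $r\ge2p$, take $M=2$ and $\pi\in\{\frac12,\frac12+\frac1{4\sqrt n}\}$. If $r<2p$, take $M=(2n)^{1/r}$ and $\pi\in\{0,\frac1{2n}\}$.

In each case $|\xi|\ge1$ and $\|\xi\|_r\le2$, so both laws lie in $\mathcal P_\rho$. The two laws of the sample are within total variation distance $1/2$. The two values of $\|\xi\|_p^p$ differ by at least $cn^{-a}$, and by (8) so do the depths. Le Cam's two-point argument gives the claim. ∎

**Proof of Theorem 1(i).** We may assume that $\delta$ is below a small constant, since otherwise $R\ge c$. The relative error of the depth is $|S_n-S|/(1+S_n)$, which is at most $2|S_n/S-1|$ when $S_n\ge S/2$. For $P\in\mathcal P_\rho$ it therefore suffices to show that

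$$
E\min\{1,|S_n/S-1|\}\le CR.\tag{9}
$$

By (5) and the inequalities of Paley–Zygmund and Markov, there are $c_1,C_1$ such that each set

$$
\{|h|\ge\|h\|_2/2,\ |f_*|\le C_1\},\qquad h\in\mathcal F,
$$

has $P$-measure at least $2c_1$. These sets form a class of VC dimension at most $Cd$. Hence they all have $P_n$-measure at least $c_1$ on an event $\mathcal E$ of probability at least $1-e^{-cn}$.

*The case $q<\infty$.* Taylor's formula gives $B(h)=(p-1)h^2\int_0^1(1-t)|f_*+th|^{p-2}dt$. This yields the standard estimate (see also Adil et al., 2019)

$$
B(h)\asymp h^2(|f_*|+|h|)^{p-2}.\tag{10}
$$

On $\mathcal E$ it follows that $\frac12P_nB(h)\ge c_2\min\{\|h\|_2^s,\|h\|_2^p\}$ for all $h\in\mathcal F$. Also, by Young's inequality with $f=f_*+h$,

$$
-\psi h-\tfrac12B(h)=\tfrac12\Big(-\psi f-\frac{|f|^p}p+\Big(1+\frac1p\Big)|f_*|^p\Big)\le|f_*|^p .
$$

Let $M\ge1$, $A=\{|f_*|>M\}$ and $g'=g-\psi1_A$. We use the last inequality on $A$, and note that $|P(\psi h1_A)|\le M^{p-r}P(|f_*|^{r-1}|h|)\le CM^{p-r}\|h\|_2$. This gives

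$$
F(h)\le D\|h\|_2-\tfrac12P_nB(h)+P_n(|f_*|^p1_A),\qquad D=|\nu_n(g'Z)|+CM^{p-r}.
$$

Put $s'=s/(s-1)\in(1,2]$. If $D\le c_2$, then $\sup_{t\ge0}(Dt-c_2\min\{t^s,t^p\})\le CD^{s'}$. If $D>c_2$, then $1\le CD^{s'}$. Consequently

$$
\min\{1,W\}\le CD^{s'}+P_n(|f_*|^p1_A)+1_{\mathcal E^c}.
$$

We have $g'^2\le C+2M^{(2p-r)_+}|f_*|^{\min\{r,2p\}-2}$. Applying Hölder's inequality to each coordinate of $Z$ gives $E|\nu_n(g'Z)|^2\le C\delta M^{(2p-r)_+}$. Therefore

$$
E\min\{1,W\}\le C\big(\delta M^{(2p-r)_+}\big)^{s'/2}+CM^{p-r}+e^{-cn}.
$$

If $r\ge2p$, then $\gamma=s'/2$, and we let $M\to\infty$. If $r<2p$, we choose

$$
M^r=\delta^{-s/(s-2a)},\qquad\text{so that}\qquad M^{p-r}=(\delta M^{2p-r})^{s'/2}=\delta^\gamma.\tag{11}
$$

Since $e^{-cn}\le C\delta^\gamma$, in both cases

$$
E\min\{1,W\}\le C\delta^\gamma.\tag{12}
$$

Now (9) follows from (4), (6), (12) and the inequality $|t-1|\le|t^q-1|$ for $t\ge0$.

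*The case $q=\infty$.* Here $\psi$ and $g$ are bounded. Put $\beta(f)=|f|-\psi f$, $\eta=\delta^{1/8}$ and

$$
\Xi=\sup_{f\in\mathcal F,\ \|f\|_2\le1}\big(|\nu_n(gf)|+|\nu_n\beta(f)|+\big|\nu_n|f|\big|\big).
$$

Symmetrization and contraction give $E\Xi^2\le C\delta$. Thus $\Pr(\Xi>\eta)\le C\delta^{3/4}\le CR$.

Suppose that $\Xi\le\eta$. By (5), $P_n|f|\ge c$ whenever $\|f\|_2=1$. By (2) and (3),

$$
\frac{S_n}S-1=\sup_{\|f\|_2=1}\frac{-\nu_n(gf)-P_n\beta(f)}{P_n|f|}.
$$

The numerator can be positive only if $P\beta(f)\le\eta$. Let $\Theta_0=\{\theta:|\theta|\le1,\ P\beta(\theta^\top Z)\le\eta\}$, a set containing $0$. Using $f=f_*/\|f_*\|_2$ for the lower bound, we obtain

$$
-C|\Lambda|\le\frac{S_n}S-1\le C\sup_{\theta\in\Theta_0}\big[-\nu_n(g\,\theta^\top Z)\big].\tag{13}
$$

Let $Y=-Z$ where $\psi\ge0$, and $Y=Z$ elsewhere. If $\theta^\top Y>0$, then $\psi\,\theta^\top Z\le0$. Hence $(\theta^\top Y)_+\le\beta(\theta^\top Z)$. Lemma 1 with $m=d+1$ now gives $E\sup_{\Theta_0}\theta^\top G\le C\sqrt{d/\ell}$.

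Next let $\Gamma=P_nZZ^\top$, and take $G$ independent of the sample. Symmetrize, remove the bounded multipliers $g(X_i)$ by contraction, and replace the random signs by Gaussian variables. This yields

$$
E\sup_{\Theta_0}\big[-\nu_n(g\,\theta^\top Z)\big]\le\frac C{\sqrt n}E\sup_{\Theta_0}\theta^\top\Gamma^{1/2}G\le\frac C{\sqrt n}\Big(\sqrt{d/\ell}+\big(E\operatorname{tr}|\Gamma-I|\big)^{1/2}\Big).
$$

The last step bounds $E|(\Gamma^{1/2}-I)G|$ by means of $(\sqrt t-1)^2\le|t-1|$.

Split $ZZ^\top$ according to whether $|Z|\le H\sqrt m$. On the bounded part, estimate the trace norm by $\sqrt m$ times the Frobenius norm. On the other part, use (7). Then

$$
E\operatorname{tr}|\Gamma-I|\le Cd\,(H\sqrt\delta+H^{2-r}).
$$

For $H=\delta^{-1/4}$ this is at most $Cd/\ell$, because $\ell\le\log(e/\delta)$. So the right side of (13) has expectation at most $CR$. Since $\ell\le d$, (6) gives $E|\Lambda|\le Cn^{-1/2}\le CR$. This proves (9).

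*Points near the mean.* It remains to treat $x=te$, with $|e|=1$ and $0\le t<1$. Let $\mathcal E$ be the event defined above for the point $e$. By (2), on $\mathcal E$ the maps $y\mapsto S_q(\bar X+y,P_n)$ and $y\mapsto S_q(y,P)$ are norms bounded by $C|y|$. Therefore

$$
|S_q(x,P_n)-S_q(x,P)|\le|S_q(e,P_n)-S_q(e,P)|+C|\bar X|.
$$

Apply (9) at $e$, and use $E|\bar X|\le\sqrt\delta$. ∎

**Proof of Theorem 1(ii).** The upper bounds follow from part (i), because depths lie in $[0,1]$.

Put $\Delta=\delta^\gamma$ if $q<\infty$, and $\Delta=R$ if $q=\infty$. By Lemma 3, for the lower bound on $\mathcal P_\rho$ we may assume that $\Delta\ge Kn^{-a}$, with $K\ge2$ a large constant. This forces $d\ge2$. We shall construct $P\in\mathcal P_\rho$ with $S\asymp1$, and a random $h\in\mathcal F$, such that

$$
\Pr(F(h)\ge c\Delta)\ge c,\tag{14}
$$

with $c$ independent of $K$. When $q=\infty$ we shall also have $EP_n|h|\le C$.

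This suffices. By (6), for large $K$ we have $\Lambda+F(h)\ge c\Delta$ with probability at least $c$. If $q<\infty$, then (4) gives $S_n/S\ge1+c\Delta$ on this event. If $q=\infty$ and $S_n<\infty$, then (3) gives $(S_n/S-1)P_n|f_*+h|\ge\Lambda+F(h)$. By Markov's inequality, the same conclusion then holds with probability at least $c$. In both cases the expected error of the depth is at least $c\Delta$.

*The distribution.* Let $m=d-1$, $X=(\xi,VY)$ and $x=2\rho e_1$. The vector $Y$ is uniform on $\{\pm1\}^m$, except that $Y\sim Q$ when $q=\infty$ and $n>d^2$. The sign of $\xi$ is symmetric. This sign, the vector $Y$ and the triple $(|\xi|,V,J)$ described next are independent.

By the *base law* we mean the point mass at $(1,1)$ if $p\le2$, and the uniform law on $\{(0,1),(1,0)\}$ if $p>2$.

- If $r\ge2p$, let $(|\xi|,V)$ have the base law, and set $M=\pi=J=1$.
- If $r<2p$, take $M$ from (11), $\pi=M^{-r}/2$ and $J\sim\text{Bernoulli}(\pi)$. Let $(|\xi|,V)=(M,M)$ when $J=1$, and use the base law when $J=0$. Here $\pi=\Delta^{1/a}/2$, so $1/n\le\pi\le\delta$. Also $\pi M^p=\Delta/2$.

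For $1\le t\le r$, the $L_t$ norms of $\xi$ and $V$ lie in $[1/4,2]$. Hence $P\in\mathcal P_\rho$, and $S\asymp1$ by (8).

*The direction $h$.* Put

$$
U=JVg,\qquad T=\frac1n\sum_{i=1}^nU_iY_i,\qquad \zeta=\frac1n\sum_{i=2}^nU_iY_i^\top Y_1,\qquad\sigma^2=\delta\pi M^{2p}.
$$

By (8), $g$ is a function of $\xi$, and $|U|\le CM^pJ$. Averaging $g^2$ over the sign of $\xi$ gives $\psi^2+S^{-2}$, so $EU^2\asymp\pi M^{2p}$. Since $n\pi\ge1$, each fixed $L_t$ norm of $\sum_iJ_i$ is at most $Cn\pi$. Khintchine's inequality, applied conditionally, now gives

$$
E|T|^2\asymp\sigma^2,\qquad E|T|^4\le C\sigma^4,\qquad (E|\zeta|^s)^{1/s}\le C\sigma.\tag{15}
$$

For a small $\epsilon>0$, set $\lambda=\epsilon\Delta/\sigma^2$ and $h(y_1,y')=-\lambda T^\top y'$. Then $P(gh)=0$, and

$$
-\nu_n(gh)=\lambda T^\top(T+T'),\qquad T'=\frac1n\sum_i(1-J_i)V_i\,g(X_i)Y_i .
$$

Negating all $Y_i$ with $J_i=0$ preserves the law of the sample, fixes $T$ and negates $T'$. By (15) and the Paley–Zygmund inequality, $-\nu_n(gh)\ge c\epsilon\Delta$ with probability at least $c$, where $c$ does not depend on $\epsilon$.

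To obtain (14), it remains to show that $P_nB(h)/(\epsilon\Delta)\to0$ in probability as $\epsilon\to0$, uniformly in $n$ and $d$. We use

$$
h(X_1)=-\lambda V_1(U_1m/n+\zeta),
$$

where $\zeta$ is independent of $(\xi_1,V_1,J_1)$.

*The case $q<\infty$.* Here $\sigma\asymp\Delta^{1/s'}$, so $\lambda\sigma\asymp\epsilon\Delta^{1/s}$. At an observation from the base law, (10) gives $B(h)\le C|h|^s$. Indeed, $|f_*|\asymp1$ there if $p\le2$, while one of $f_*$ and $h$ vanishes there if $p>2$. Also $|U_1|m/n\le C\sigma$ at such an observation. These observations therefore contribute at most $C(\lambda\sigma)^s\le C\epsilon^2\Delta$ to $EP_nB(h)$.

Now let $r<2p$ and $J_1=1$. Then (10) gives $B(h)\le CM^p(|h/M|^2+|h/M|^s)$. Since $\sigma\le\delta M^p$, the conditional $L_s$ norm of $h(X_1)/M$ is at most $C\lambda\delta M^p=2C\epsilon$. The contribution is at most $C\pi M^p\epsilon^2\le C\epsilon^2\Delta$. Thus $EP_nB(h)\le C\epsilon^2\Delta$, as required.

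*The case $q=\infty$.* Now $|\xi|=V=1$, $\sigma^2=\delta$, $\lambda=\epsilon/\sqrt{\delta\ell}$ and $B(h)\le2(|h|-1)_+$. Also $\delta\ell\le1$ and $EP_n|h|\le C\lambda\sigma\le C$.

If $n\le d^2$, then $\ell=\log(e/\delta)$. Conditionally on $Y_1$ and the $U_i$, the variable $\lambda\zeta$ is a Rademacher sum of variance at most $C\epsilon^2/\ell$. For small $\epsilon$ we have $\lambda|U_1|m/n\le1/2$. Hoeffding's inequality then gives

$$
EP_nB(h)\le Ce^{-c\ell/\epsilon^2}\le C\epsilon^2e^{-\ell}\le C\epsilon^2\Delta .
$$

If $n>d^2$, then $\ell=\log(ed)$. For each atom $y$ of $Q$, the variables $U_iY_i^\top y$ are centered, bounded by $Cd$, and of variance at most $Cd$. Bernstein's inequality gives $\Pr(\lambda|T^\top y|>1)\le2e^{-c\ell/\epsilon}$. There are at most $Cd^{k_0}$ atoms. So $P_nB(h)=0$ with probability tending to one as $\epsilon\to0$, uniformly in $n$ and $d$. This completes the proof of (14).

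*The term $\sqrt\delta$.* Let $P$ be uniform on $\{\pm1\}^d$, let $x=0$, and put $f(y)=-\bar X^\top y$. Then $S=0$, and (2) gives $S_n\ge|\bar X|^2/(P_n|f|^p)^{1/p}$ whenever $\bar X\ne0$. The estimates (15) with $U=1$ and $m=d$ show that $|\bar X|^2\ge c\delta$ with probability at least $c$, and that $EP_n|f|^p\le C\delta^{p/2}$. Hence $S_n\ge c\sqrt\delta$ with probability at least $c$. Since $\mathcal P\supset\mathcal P_\rho$, the lower bound over $\mathcal P$ follows. ∎

**Proof of Theorem 2.** The sample depth gives the upper bound. If $q<\infty$ and $d\le n^{2a/s}$, then $\delta^\gamma\le n^{-a}$ and Lemma 3 gives the lower bound. That lemma also covers $q=\infty$ when $d$ is bounded.

So let $q=\infty$ and $n\ge d^r$, with $d$ large. We use two priors with matching moments, following Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Our priors are built from a code and a distant coset of it.

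*The priors.* Let $k=\lceil(\log d)/20\rceil$ and $j=100k$. Let $\mathcal C_0\subset\{\pm1\}^j$ be the $k$-wise independent group from Lemma 2. Then $|\mathcal C_0|\le4(100e)^k\le Cd^{0.3}$ and $2|\mathcal C_0|e^{-j/8}<1$. By Hoeffding's inequality, some $z_0\in\{\pm1\}^j$ satisfies $|z_0^\top z|\le j/2$ for all $z\in\mathcal C_0$. The uniform law on the coset $\mathcal C_1=z_0\mathcal C_0$ is also $k$-wise independent, and

$$
|z^\top z'|\le j/2\qquad(z\in\mathcal C_0,\ z'\in\mathcal C_1).\tag{16}
$$

In $\mathbb R^m$, with $m=d-1$, fix $b=\lfloor m/j\rfloor$ disjoint blocks of $j$ coordinates. Under the prior $\Pi_i$, for $i=0,1$, the blocks of a vector $\omega$ are independent and uniform on $\mathcal C_i$. Its remaining coordinates are zero.

*The distributions.* Put

$$
K=2k_0+2,\qquad A=K\sqrt{d/j},\qquad\pi=bd^{-r/2}\le1/j,
$$

and define $\kappa>0$ by $200e\kappa^2=e^{-80}$. Let $Q'$ be uniform on the $b|\mathcal C_0|$ vectors that equal $Az$ on one block, for some $z\in\mathcal C_0$, and vanish elsewhere. It is symmetric, and its support is disjoint from that of $Q$. For $\omega\in\{-1,0,1\}^m$ and $\theta=\kappa\omega/\sqrt n$, set

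$$
Q_\omega(dy)=(1-\pi)(1+\theta^\top y)\,Q(dy)+\pi\,Q'(dy).
$$

Since $n\ge d^2$, we have $|\theta^\top y|\le\kappa$ on the support of $Q$. Thus $Q_\omega$ is a probability measure with mean $(1-\pi)\theta$.

Let $P_\omega$ be the law of $(\xi,Y)$, where $Y\sim Q_\omega$ and $\xi$ is an independent symmetric sign. Let $x=\rho e_1$. Because $Q_\omega\ge Q/2$, the covariance of $Y$ is at least $I/2$. If $u_{(i)}$ denotes the $i$-th block of $u$, then

$$
\pi\int|u^\top y|^r\,dQ'\le\frac\pi b\sum_i\big(K\sqrt d\,|u_{(i)}|\big)^r\le K^r|u|^r .
$$

Hence $P_\omega\in\mathcal P_\rho$.

*Separation.* Put $\Delta=(1-\pi)\kappa b/(A\sqrt n)\asymp R$.

First let $\omega$ be drawn from $\Pi_0$. Let $y_i$ be the atom of $Q'$ that equals $A\omega_{(i)}$ on block $i$. Define $\phi(\pm y_i)=\mp t$ for $i\le b$, and $\phi=0$ elsewhere, where $t=\Delta|\mathcal C_0|/(2\pi)$. Since $n\ge d^r$, we have $t\le|\mathcal C_0|/A\le\rho$ for large $d$. Direct calculation gives

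$$
E\phi(Y)=0,\qquad E|\phi(Y)|=\Delta,\qquad E\phi(Y)Y=-(1-\pi)\theta .
$$

So $w=1+\phi(Y)+\xi(\rho+\Delta-|\phi(Y)|)$ is feasible in (1), and $S_\infty(x,P_\omega)\le\rho+\Delta$.

Now let $\omega$ be drawn from $\Pi_1$, and put $u=2\omega/(Aj)$. By (16), $|u^\top y|\le1$ on the support of $Q'$. For an atom $y$ of $Q$, the variable $\omega^\top y$ is a sum of $b$ independent centered terms bounded by $j$. For large $d$ we have $k\ge2$, so its variance is at most $d$, and also $j^3\le d$. Bernstein's inequality gives

$$
\Pi_1(|u^\top y|>1)\le2e^{-Kj/10}\le2d^{-k_0-1}.
$$

With prior probability at least $0.9$, therefore, $|u^\top Y|\le1$ almost surely. In that case $f=\xi-u^\top Y$ has $\|f\|_1=1$, and (2) gives

$$
S_\infty(x,P_\omega)\ge\rho+(1-\pi)u^\top\theta=\rho+2\Delta .
$$

*Indistinguishability.* We pass from $\Pi_0$ to $\Pi_1$ one block at a time. Condition on the other blocks, and let $\omega^0$ agree with them and vanish on the current block. For $z$ supported on that block,

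$$
\frac{dP_{\omega^0+z}}{dP_{\omega^0}}=1+\frac{\kappa\,z^\top\chi(Y)}{\sqrt n},
$$

where $\chi(y)=y/(1+\kappa\,y^\top\omega^0/\sqrt n)$ on the support of $Q$, and $\chi=0$ on that of $Q'$. Under $P_{\omega^0}$ we have $E\chi=0$ and $\Gamma:=E\chi\chi^\top\preceq2I$.

Let $\vartheta$ be the difference of the uniform laws on $\mathcal C_0$ and $\mathcal C_1$. It annihilates all polynomials of degree at most $k$. The squared $L_2(P_{\omega^0}^{\otimes n})$ distance between the two mixture densities is therefore

$$
\iint\Big(1+\frac{\kappa^2z^\top\Gamma z'}n\Big)^n d\vartheta(z)\,d\vartheta(z')\le4\sum_{i>k}\frac{(2\kappa^2j)^i}{i!}\le4\sum_{i>k}(200e\kappa^2)^i\le d^{-4}.
$$

Summing over the blocks, the laws of the sample under $\Pi_0$ and $\Pi_1$ are within total variation distance $bd^{-2}\le1/d$.

Given $\hat D$, test the two priors by comparing $\hat D$ with the midpoint of $(1+\rho+\Delta)^{-1}$ and $(1+\rho+2\Delta)^{-1}$. The two error probabilities sum to at least $1-1/d$. So under one of the priors, $\hat D$ misses the depth by at least $c\Delta$ with probability at least $(0.9-1/d)/2$. ∎

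**Proof of Theorem 3.** Here $a=1/2$ and $\sqrt n\,\delta^\gamma=(d/n^{1/s})^\gamma$. If $d=o(n^{1/s})$, then (12) gives $\sqrt n\,W\to0$ in probability. By (4) and (6), $S_n/S-1=\Lambda+o_p(n^{-1/2})$. Hence

$$
\frac{(1+S)^2}{S}\big(\mathbf{LD}_q(x,P_n)-\mathbf{LD}_q(x,P)\big)=-\frac{1+S}{1+S_n}\Big(\frac{S_n}S-1\Big)=-\Lambda+o_p(n^{-1/2}).
$$

The summands of $\Lambda$ have variance $v^2/S^2$ and uniformly bounded moments of order $r/p>2$. Lyapunov's theorem gives the normal limit.

Conversely, pass to a subsequence on which $d/n^{1/s}$ is bounded away from zero. Use the distributions constructed for (14). When $r\ge2p$, the proof of (14) requires only $d\ge2$, so $\sqrt n\,W$ does not tend to zero in probability. For these distributions, $S$ and $v>0$ do not depend on $n$.

If the stated limit held, then (4) and the delta method would give $\sqrt n(\Lambda+W)$ the same normal limit as $\sqrt n\,\Lambda$. It would follow that

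$$
E\big[\arctan(\sqrt n(\Lambda+W))-\arctan(\sqrt n\,\Lambda)\big]\to0 .
$$

Since $W\ge0$ and $\sqrt n\,\Lambda$ is tight, this forces $\sqrt n\,W\to0$ in probability, a contradiction. ∎

## References

Adil, D., Kyng, R., Peng, R., Sachdeva, S. (2019). Iterative refinement for $\ell_p$-norm regression. *Proc. ACM-SIAM Symposium on Discrete Algorithms*.

Alon, N., Babai, L., Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7.

von Bahr, B., Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.

Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cai, T. T., Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

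Cascos, I., López-Díaz, M. (2016). On the uniform consistency of the zonoid depth. *J. Multivariate Anal.* 143.

Chen, S. X., Peng, L., Qin, Y.-L. (2009). Effects of data dimension on empirical likelihood. *Biometrika* 96.

Dai, F., Kosov, E., Murasko, N. (2026). Empirical approximation of $L_p$ norms for $p\in(2,\infty)$. arXiv:2611.08896.

Diaconis, P., Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* 12.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23.

El Hanchi, A., Erdogdu, M. A. (2023). Optimal excess risk bounds for empirical risk minimization on $p$-norm linear regression. arXiv:2310.12437.

Gnettner, F., Yeon, H., Kokoszka, P. (2026). Dimension-invariant uniform consistency of the empirical spatial distribution function and its associated spatial depth estimator. arXiv:2607.16092.

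Koltchinskii, V., Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*

Koshevoy, G., Mosler, K. (1997). Zonoid trimming for multivariate distributions. *Ann. Statist.* 25.

Ledoux, M., Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Liu, X., Li, Y., Liu, Q. (2017). A new class of $L_q$-norm zonoid depths. arXiv:1710.08073.

Mendelson, S. (2015). Learning without concentration. *J. ACM* 62.

Mendelson, S. (2021). Approximating $L_p$ unit balls via random sampling. *Adv. Math.* 386.

Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. *Int. Math. Res. Not.*

Tukey, J. W. (1975). Mathematics and the picturing of data. *Proc. International Congress of Mathematicians*, Vol. 2.

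Vershynin, R. (2011). Approximating the moments of marginals of high-dimensional distributions. *Ann. Probab.* 39.

Yaskov, P. (2014). Lower bounds on the smallest eigenvalue of a sample covariance matrix. *Electron. Commun. Probab.* 19.

Zuo, Y. (2003). Projection-based depth functions and associated medians. *Ann. Statist.* 31.

Zuo, Y., Serfling, R. (2000). General notions of statistical depth function. *Ann. Statist.* 28.
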